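# The narrowest confidence band for quantile treatment effects under rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite population, the sampling law of an estimated quantile treatment effect (QTE) curve depends on how the two potential outcomes are paired, and no experiment reveals this pairing. We determine the exact asymptotic cost of this ignorance for simultaneous inference. We construct a covariate-adjusted band that is valid under rerandomization for every pairing, and we prove that no valid band of the same shape is narrower, whatever the estimator or the balancing design. We then identify the worst pairing. For one quantile it is the comonotone one. For the curve this reverses: among the pairings that maximize the variance at every quantile, the comonotone one is the *most* favorable for one-sided bands, and the least favorable is the excursion coupling of concave-cost optimal transport. For two-sided bands, the excursion coupling is least favorable among all pairings as the nominal error rate tends to zero. Comonotone calibration then inflates the error rate by an explicit factor, which can reach two and equals one only under rank similarity.

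## 1 Introduction

Design-based inference treats potential outcomes as fixed and draws its guarantees from the random assignment alone. Rerandomization (Morgan and Rubin, 2012) improves its precision by discarding assignments with unbalanced covariates. The theory for average effects is well developed (Li, Ding and Rubin, 2018; Wang and Li, 2022). Han and Wang (2026) recently extended it to the QTE at one fixed level. They derived the limit law, gave a conservative interval, and left covariate adjustment open.

The usual reason to study QTEs is to compare different parts of the outcome distribution, and this requires a band for the whole curve. Such bands exist for superpopulation targets (Zhang and Zheng, 2020; Jiang et al., 2023). In finite populations, Li and Yu (2026) give conservative bands for ROC curves by dropping the unidentified part of the covariance, and Du and Li (2026) treat quantiles of individual effects. To our knowledge, the smallest possible width of a design-based QTE band has not been determined.

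The obstacle is the unknown coupling of the potential outcomes. For a scalar estimand, one takes the coupling with the largest variance. This is the comonotone, or rank-preserving, coupling both for averages (Robins, 1988; Aronow, Green and Lee, 2014) and for a single quantile (Han and Wang, 2026, Proposition 1). The causal bootstrap of Imbens and Menzel (2021) resamples from it, although those authors caution that other problems may need other couplings. It maximizes the variance at all quantile levels at once, so it is the natural candidate for bands too.

This paper shows that the candidate fails and finds its replacement.

1. We derive the limit of the QTE process under rerandomization, with and without nonparametric covariate adjustment (Theorem 1).
2. Given covariates, many couplings maximize every pointwise variance. Among them, the comonotone coupling minimizes every one-sided error probability, and the excursion coupling maximizes it (Theorem 2).
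3. We find the exact tail of the two-sided error probability, maximized over all couplings. The excursion coupling attains it (Theorem 3).
4. At every confidence level, we construct a valid band and prove a matching lower bound over estimators and designs (Theorems 4 and 5).

The excursion coupling is due to Juillet (2019). Nutz and Wang (2022) found its distribution function and its extremal property for stochastically ordered marginals. Its role in confidence bands appears to be new.

Section 2 gives the setting and Section 3 the limit theory. Section 4 studies the least favorable coupling, and Section 5 the optimal band. Section 6 works out a linear model, and Section 7 concludes. Proofs are in the Appendix.

## 2 Problem set up

### 2.1 Finite population and the QTE curve

Unit $i\le n$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $X_i\in\mathbb R^K$, with $K$ fixed. Let $F_z$ be the empirical distribution function of the $Y_i(z)$, and let $q_z(u)=\inf\{y:F_z(y)\ge u\}$. The target is
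$$\tau(u)=q_1(u)-q_0(u),\qquad u\in T,$$
where $T\subset(0,1)$ is a compact interval of positive length. Let $U_i(z)$ be the rank of $Y_i(z)$ divided by $n$, with ties broken by index. Then $Y_i(z)=q_z(U_i(z))$.

The assignment $Z\in\{0,1\}^n$ places $n_z=nr_z$ units in arm $z$, where $r_1=1-r_0\in(0,1)$ is fixed. We observe $(X_i,Z_i,Y_i(Z_i))$. The unadjusted estimator $\hat\tau(u)$ is the difference of the two sample quantiles. Throughout, $\alpha\in(0,1)$ is an error rate, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

### 2.2 Rerandomization and covariate adjustment

A completely randomized experiment (CRE) draws $Z$ uniformly. Let $\hat\tau_x$ be the difference in covariate means and $S_{xx}$ the covariance matrix of the $X_i$. Rerandomization (ReM) conditions the CRE on
$$M=nr_1r_0\,\hat\tau_x^\top S_{xx}^{-1}\hat\tau_x\le a .$$
The threshold $a\in(0,\infty]$ is fixed, and $a=\infty$ gives the CRE.

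We adjust by post-stratification (Miratrix, Sekhon and Yu, 2013) on shrinking covariate cells. Cell $k$ has $N_k$ units, weight $\omega_k=N_k/n$ and covariate mean $\bar X_k$. Unit $i$ lies in cell $k(i)$. Fix any rule that forms cells from the covariates alone and guarantees, under Assumption 1 below, that
$$\min_k N_k/\sqrt n\to\infty,\qquad n^{-1}\sum_i\|X_i-\bar X_{k(i)}\|^2\to0. \tag{1}$$
For example, cut $[-\log n,\log n]^K$ into cubes of side $1/\log n$ and retain those with at least $n^{2/3}$ units. Add the remaining $o(n)$ units to the retained cube nearest the origin.

Let $\hat F_{z,k}$ be the empirical distribution function of the observed outcomes in arm $z$ of cell $k$, defined arbitrarily if there are none. Let $\tilde q_z$ be the quantile function of $\sum_k\omega_k\hat F_{z,k}$. The adjusted estimator is $\tilde\tau=\tilde q_1-\tilde q_0$.

## 3 Asymptotic convergence of QTE processes

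**Assumption 1.** For $z=0,1$, the empirical law of $(X_i,U_i(z))$ converges weakly to the law $P_z$ of a pair $(X,U_z)$. Also $n^{-1}\sum_i\|X_i\|^2\to E\|X\|^2<\infty$, and $\operatorname{cov}(X)$ is nonsingular. Given $X=x$, the variable $U_z$ has a positive density $g_z(\cdot,x)$ on $(0,1)$, with $\sup_{u\in T}Eg_z(u,X)^2<\infty$.

Each $U_z$ is marginally uniform. Write $p_z(u,x)=P_z(U_z\le u\mid X=x)$. No smoothness in $x$ is required.

**Assumption 2.** There are positive Lipschitz functions $\kappa_1,\kappa_0$ on a compact interval $T'\subset(0,1)$, whose interior contains $T$, such that
$$\sup_{u,v\in T',\ |u-v|\le n^{-1/2}}\sqrt n\,\big|q_z(v)-q_z(u)-(v-u)\kappa_z(u)\big|\to0 .$$

This is a uniform analogue of the local smoothness condition of Han and Wang (2026). The function $\kappa_z$ is the reciprocal of the outcome density at the quantile.

**Assumption 3.** Let $p_{z,k}(u)$ be the fraction of units in cell $k$ with $U_i(z)\le u$. For $u\in T$ and $z=0,1$, we have $\sum_k\omega_kp_{z,k}(u)^2\to Ep_z(u,X)^2$.

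Thus the cells predict ranks no better than the covariates do in the limit.

We call a sequence of populations *admissible*, with limit $\theta=(P_1,P_0,\kappa_1,\kappa_0)$, if Assumptions 1–3 hold. All results below refer to such a limit. Independently sampled populations are admissible in probability (Lemma A2).

A *coupling* is a law $\gamma$ of $(X,U_1,U_0)$ under which $(X,U_z)\sim P_z$ for both $z$. Let $\Gamma$ be the set of couplings. By tightness, every subsequence of an admissible sequence has a further subsequence along which the empirical law of $(X_i,U_i(1),U_i(0))$ converges to some $\gamma\in\Gamma$.

Put $A_1=\kappa_1\sqrt{r_0/r_1}$, $A_0=\kappa_0\sqrt{r_1/r_0}$ and $A=A_1+A_0$. Define
$$\psi_u=\sum_z A_z(u)\mathbf 1\{U_z\le u\},\qquad m_u(X)=\sum_zA_z(u)p_z(u,X).$$
Let $G_\gamma$ be the continuous centered Gaussian process on $T$ with covariance $\Sigma_\gamma(u,v)=E\operatorname{cov}_\gamma(\psi_u,\psi_v\mid X)$. For $u\le v$, expanding the product gives
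$$\begin{aligned}\Sigma_\gamma(u,v)={}&uA(u)A(v)-E\{m_u(X)m_v(X)\}\\&-A_1(u)A_0(v)\,\gamma(U_1\le u,\,U_0>v)-A_0(u)A_1(v)\,\gamma(U_0\le u,\,U_1>v).\end{aligned}\tag{2}$$
Only the second line depends on the coupling.

Let $W_0$ be the centered Gaussian process whose covariance is that of the residuals of $m_u(X)$ after linear regression on $(1,X)$. Let $L_{K,a}$ be an independent $N(0,I_K)$ vector conditioned to have squared norm at most $a$. Set
$$W(u)=W_0(u)+\operatorname{cov}\{m_u(X),X\}\operatorname{cov}(X)^{-1/2}L_{K,a}.$$

**Theorem 1.** Suppose an admissible sequence has limiting coupling $\gamma$. Under ReM, in $\ell^\infty(T)$,
$$\sqrt n(\hat\tau-\tau)\Rightarrow G_\gamma+W,\qquad \sqrt n(\tilde\tau-\tau)\Rightarrow G_\gamma,$$
where $W$ is independent of $G_\gamma$.

Rerandomization shrinks the linear part of $W$, and adjustment removes all of $W$. Neither affects $G_\gamma$, which carries all the dependence on the coupling.

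## 4 The least favorable coupling

Write $\delta(u,x)=p_1(u,x)-p_0(u,x)$. We say that *rank similarity* holds if $\delta(u,X)=0$ almost surely for every $u\in T$ (compare Chernozhukov and Hansen, 2005). It fails when treatment moves some covariate group up or down the outcome ranking.

The conditional Fréchet bound and (2) give the largest pointwise variance:
$$\sigma^2(u)=\max_{\gamma\in\Gamma}\Sigma_\gamma(u,u)=uA(u)^2-Em_u(X)^2-A_1(u)A_0(u)E|\delta(u,X)|. \tag{3}$$
It is positive, since the conditionally independent coupling has positive variance. Let $\Gamma^\sharp$ be the set of couplings that attain (3) at every $u\in T$. Two members matter.

- The **comonotone coupling** $\gamma_{\rm com}$ sets $p_1(U_1,X)=p_0(U_0,X)$.
- The **excursion coupling** $\gamma_{\rm exc}$ is defined given $X=x$. It puts density $\min(g_1,g_0)$ on the diagonal $U_1=U_0$. For each $y>0$, it puts mass $dy$ on $(U_1,U_0)=(s,t)$ for every component $(s,t)$ of $\{\delta(\cdot,x)>y\}$. It also puts mass $dy$ on $(U_0,U_1)=(s,t)$ for every component of $\{\delta(\cdot,x)<-y\}$.

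The second construction has the required marginals by Juillet (2019, Theorem 1.1). The comonotone coupling typically changes every unit's rank a little. The excursion coupling leaves as many ranks as possible unchanged and moves the others far.

**Proposition 1.** For $u\le v$,
$$\begin{aligned}\gamma_{\rm exc}(U_1\le u,\,U_0>v)&=E\min_{t\in[u,v]}\delta^+(t,X),\\ \gamma_{\rm exc}(U_0\le u,\,U_1>v)&=E\min_{t\in[u,v]}\delta^-(t,X).\end{aligned} \tag{4}$$
Both couplings lie in $\Gamma^\sharp$. Every $\gamma\in\Gamma^\sharp$ satisfies $\Sigma_{\rm exc}\le\Sigma_\gamma\le\Sigma_{\rm com}$ entrywise on $T^2$. The two bounds coincide if and only if rank similarity holds.

**Theorem 2.** Let $b$ be positive and continuous on $T$. Let $R(\gamma)$ be the probability that $G_\gamma$ exceeds $b$ somewhere on $T$. Then
$$R(\gamma_{\rm com})\le R(\gamma)\le R(\gamma_{\rm exc})\qquad\text{for all }\gamma\in\Gamma^\sharp .$$
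If rank similarity fails, then $R(\gamma_{\rm com})<R(\gamma_{\rm exc})$. The same statements hold with $G_\gamma+W$ in place of $G_\gamma$.

Without rank similarity, therefore, every such one-sided band calibrated on the comonotone coupling undercovers for some population with the same limit $\theta$. This holds for both estimators and for every rerandomization threshold.

Theorem 2 leaves open whether a coupling could do more harm by giving up variance in exchange for weaker correlation. The next result covers all couplings and two-sided bands. Define
$$\Lambda_\gamma=\int_T\frac{A_1^2+A_0^2}{\sigma^2}\,du+2E_\gamma\Big[\frac{A_1A_0}{\sigma^2}(U_1)\,\mathbf 1\{U_1=U_0\in T\}\Big]$$
and $R_c(\gamma)=P(\sup_T|G_\gamma|/\sigma>c)$.

**Theorem 3.** As $c\to\infty$:

(i) $R_c(\gamma)\sim\Lambda_\gamma\,c\,\phi(c)$ for every $\gamma\in\Gamma^\sharp$;

(ii) $\sup_{\gamma\in\Gamma}R_c(\gamma)\sim\Lambda_{\rm exc}\,c\,\phi(c)$.

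Moreover,
$$\Lambda_{\rm exc}-\Lambda_{\rm com}=2\int_T\frac{A_1A_0}{\sigma^2}\,E\big[\min\{g_1(u,X),g_0(u,X)\}\mathbf 1\{\delta(u,X)\ne0\}\big]\,du. \tag{5}$$

For a positive continuous band shape $w$, let $c_\alpha(\gamma)$ be the $(1-\alpha)$-quantile of $\sup_T|G_\gamma|/w$.

**Corollary 1.** Take $w=\sigma$. As $\alpha\to0$,
$$\frac1\alpha\sup_{\gamma\in\Gamma}R_{c_\alpha(\gamma_{\rm exc})}(\gamma)\to1,\qquad \frac1\alpha\sup_{\gamma\in\Gamma}R_{c_\alpha(\gamma_{\rm com})}(\gamma)\to\frac{\Lambda_{\rm exc}}{\Lambda_{\rm com}}\in[1,2].$$
The last ratio equals one if and only if rank similarity holds.

The mechanism is local. A unit with the same rank in both arms crosses both quantile thresholds at the same level $u$, so its two contributions to the error jump together. The error path is then rougher, and a rougher path with the same variance leaves a band more often.

*Remark 1.* The limit $\alpha\to0$ cannot be dropped for all $\theta$. Under rank similarity, $G_\gamma/\sigma$ is an average, with weights $A_z/A$, of two processes that are each distributed as $G_{\rm exc}/\sigma$. The conditionally independent coupling makes the two processes independent. Let $A_1/A$ oscillate ever faster between values tending to $0$ and to $1$. The supremum then tends to the larger of two independent suprema, and the coverage of $c_\alpha(\gamma_{\rm exc})$ tends to $(1-\alpha)^2$.

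## 5 Large-sample inference under ReM

We now fix $\alpha$. A band is *honest* if its probability of covering $\tau$ on all of $T$ has lower limit at least $1-\alpha$ along every admissible sequence with limit $\theta$. We show that the smallest honest critical value is
$$c_\alpha^*=\sup_{\gamma\in\Gamma}c_\alpha(\gamma).$$

Choose $h_n\to0$ with $\sqrt n\,h_n\to\infty$, and set
$$\hat\kappa_z(u)=\{\tilde q_z(u+h_n)-\tilde q_z(u-h_n)\}/(2h_n).$$
Define $\hat A_z$ from $\hat\kappa_z$. Define $\hat\sigma$ from (3) by using $\hat A_z$, the cell weights, and $\hat F_{z,k}(\tilde q_z(u))$ in place of $p_z$.

Let $\hat\Gamma$ consist of all collections $\hat\gamma=(\hat\gamma_k)$ in which $\hat\gamma_k$ is a law of $(y_1,y_0)$ with marginals $\hat F_{1,k}$ and $\hat F_{0,k}$. Put
$$\hat\psi_u=\sum_z\hat A_z(u)\mathbf 1\{y_z\le\tilde q_z(u)\}.$$
Let $\hat G_{\hat\gamma}$ be centered Gaussian with covariance $\sum_k\omega_k\operatorname{cov}_{\hat\gamma_k}(\hat\psi_u,\hat\psi_v)$.

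Take finite grids $T_n\subset T$ that become dense, and a shape $\hat w$ that converges uniformly in probability to $w$. Let $\hat c$ be the supremum over $\hat\Gamma$ of the $(1-\alpha)$-quantile of $\max_{T_n}|\hat G_{\hat\gamma}|/\hat w$. This is an optimization over contingency tables with given margins.

**Theorem 4.** Under ReM, the band
$$\tilde\tau(u)\pm\hat c\,\hat w(u)/\sqrt n,\qquad u\in T,$$
is honest, and $\hat c\le c_\alpha^*+o_p(1)$ along every admissible sequence. Also $\hat\sigma\to\sigma$ uniformly in probability, so $\hat w=\hat\sigma$ is allowed.

For the converse, call a population *sampled from $\gamma$* if the $(X_i,V_i(1),V_i(0))$ are independent draws from $\gamma$ and $Y_i(z)=Q_z(V_i(z))$. Here $Q_z$ is a fixed strictly increasing function with derivative $\kappa_z$ on $T'$. The target remains the QTE curve of the realized population.

Consider any design that draws $Z$ using only the covariates and satisfies, for sampled populations,
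$$n^{-1}\sum_i(Z_i-r_1)f(X_i)\to_p0\quad\text{for every bounded measurable }f. \tag{6}$$
This includes ReM, stratified randomization with a common treated fraction, and matched pairs. The law of the observed data from a sampled population does not depend on $\gamma$.

**Theorem 5.** Under any such design, consider any honest band computed from the observed data. It may use knowledge of $\theta$. Suppose that, for sampled populations, its half-width is at most $\{c+o_p(1)\}w(u)/\sqrt n$ uniformly on $T$. Then $c\ge c_\alpha^*$.

The band of Theorem 4 is therefore asymptotically the narrowest of its shape. By Corollary 1, if rank similarity fails and $\alpha$ is small, no choice of estimator or of design satisfying (6) makes the comonotone width honest.

The optimization defining $\hat c$ need not be convex, so we also give an upper bound that requires only Gaussian simulation. Write $z_p=\Phi^{-1}(1-p)$, and let $\beta$ solve $\phi(z_\beta)/\beta=z_{\alpha/2}$.

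**Proposition 2.** Let $\mathcal G$ be a family of continuous centered Gaussian processes on $T$ or on $T_n$. Split the index set into finitely many blocks. On block $j$, let $H_j$ be a continuous centered Gaussian process whose variances and increment variances are at least those of every member of $\mathcal G$. Put
$$\bar c=\inf_{t\in\mathbb R}\Big\{t+\beta^{-1}\sum_jE(\sup H_j-t)^+\Big\}.$$
Then $P(\sup|G|>\bar c)\le\alpha$ for all $G\in\mathcal G$. For $\mathcal G=\{G_\gamma/\sigma:\gamma\in\Gamma\}$, the blocks and the $H_j$ can be chosen so that $\sup_\gamma R_{\bar c}(\gamma)\sim\alpha$ as $\alpha\to0$.

Applied to the processes $\hat G_{\hat\gamma}/\hat w$, the first part gives $\bar c\ge\hat c$ and hence an honest band. Each largest increment variance is found by comonotonically pairing two three-valued variables in every cell. The covariance matrix of $H_j$ then has only linear constraints to meet.

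## 6 Analysis of a linear model

Sample the population from $X\sim N(0,I_K)$ and $Y(z)=\mu_z+b_z^\top X+\epsilon_z$. Here $\|b_1\|^2=\|b_0\|^2=R^2\in(0,1)$, and each $\epsilon_z\sim N(0,1-R^2)$ is independent of $X$. Take $r_1=1/2$, so that $A_1=A_0$.

First let $b_1=b_0$. At the median, the variance bound of Han and Wang (2026), relative to its CRE value, is at best $1-(2/\pi)R^2$. This value is approached as $a\to0$. The bivariate normal orthant formula gives the corresponding ratio $1-(2/\pi)\arcsin R^2$ for $\sigma^2(1/2)$. As $R^2\to1$, the first ratio tends to about $0.36$ and the second to zero.

Now let $b_1\ne b_0$. The limiting QTE curve is still constant, but $\delta(u,X)\ne0$ almost surely. By (5), the factor $\Lambda_{\rm exc}/\Lambda_{\rm com}$ is a weighted average over $T$ of
$$1+E\min\{g_1(u,X),g_0(u,X)\}.$$
If $b_1\perp b_0$, symmetry gives
$$E\min\{g_1(\tfrac12,X),g_0(\tfrac12,X)\}=2P\big(|b_0^\top X|<|b_1^\top X|\ \big|\ Y(1)=\mu_1\big)=\frac4\pi\arctan\sqrt{1-R^2}.$$
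For $R^2=1/2$ and a short interval around the median, the factor is thus about $1.78$. It tends to $2$ as $b_1\to b_0$ with $b_1\neq b_0$. These factors describe the limit $\alpha\to0$, taken first.

## 7 Summary and Discussion

The smallest honest critical value for a finite-population QTE band is $c_\alpha^*$, and post-stratification attains it under rerandomization. The coupling that governs it is generally not the one used for pointwise intervals. At high confidence levels, the worst case keeps as many ranks as possible unchanged while still maximizing every variance.

The results assume a fixed covariate dimension, a fixed threshold and interior quantiles, and we have not studied finite-sample accuracy. At a fixed two-sided level, we characterize the least favorable coupling only through an optimization. It would be useful to know when the excursion coupling solves that problem exactly.

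## Appendix A: Proof

### A.1 Standard results

We use the following facts. The processes $G,H$ are centered, separable, bounded and Gaussian. See Adler and Taylor (2007) for (F1), (F3) and (F7).

- **(F1) Slepian.** If $G$ and $H$ have equal variances and $\operatorname{cov}G\le\operatorname{cov}H$ entrywise, then $P(G\le b\text{ everywhere})\le P(H\le b\text{ everywhere})$.
- **(F2) Sudakov–Fernique with shifts** (Vitale, 2000). If the increment variances of $G$ are at most those of $H$, then $E\sup(G+f)\le E\sup(H+f)$ for bounded deterministic $f$.
- **(F3) Borell's inequality.** If $\operatorname{var}G\le\rho^2$ everywhere, then $P(\sup G>E\sup G+t)\le e^{-t^2/(2\rho^2)}$ for $t>0$.
- **(F4) Pickands (1969).** Let $H$ be continuous and stationary with unit variance. Suppose its correlation is $1-C|t|+o(|t|)$ near zero and is below one for $t\ne0$. Then $P(\sup_{[0,\ell]}H>c)\sim C\ell\,c\,\phi(c)$.
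- **(F5) Anderson (1955).** For a centered Gaussian vector $N$ and a symmetric convex set $B$, we have $P(N+x\in B)\le P(N\in B)$.
- **(F6) Ehrhard (1983).** For standard Gaussian $N$, the map $B\mapsto\Phi^{-1}P(N\in B)$ is concave under Minkowski averaging of convex sets.
- **(F7) Dudley.** Suppose a process on a subset of $[0,1]$ has sub-Gaussian increments with variance proxy $|s-t|$. Its expected modulus of continuity at scale $\eta\le1$ is at most $C\sqrt{\eta\log(e/\eta)}$.

We also note that $G_\gamma\not\equiv0$. Indeed, $\Sigma_\gamma(u,u)=0$ forces $p_1(u,X)+p_0(u,X)=1$ almost surely, which can hold for at most one $u$. The distribution function of $\sup|G_\gamma|/w$ is therefore zero at zero and strictly between zero and one on $(0,\infty)$. It is log-concave, so it is continuous and strictly increasing.

### A.2 Proof of Theorem 1

We first work under the CRE. Write $E_n$ for the average over units, $\xi_i=Z_i-r_1$, and $\mathbb G_nf=(nr_1r_0)^{-1/2}\sum_i\xi_if_i$. Put
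$$I_{z,u,i}=\mathbf 1\{U_i(z)\le u\},\qquad e_{z,u,i}=I_{z,u,i}-p_{z,k(i)}(u).$$

**Step 1: covariances.** By (1), replacing $X_i$ with $\bar X_{k(i)}$ does not change weak limits. For bounded continuous $f$, expanding the square and using Assumption 3 gives
$$\sum_k\omega_k\{p_{z,k}(u)-f(\bar X_k)\}^2\to E\{p_z(u,X)-f(X)\}^2. \tag{A.1}$$
Such $f$ are dense in $L^2$. Hence, under the weights $\omega_k$, any finite collection of the $p_{z,k}(u)$, $u\in T$, converges jointly in law to the corresponding $p_z(u,X)$.

It follows that the empirical covariance of $\sum_zA_z(u)e_{z,u}$ tends to $\Sigma_\gamma$. Its covariance with $X$ tends to zero, because $E_n(e_{z,u}X)=E_n\{e_{z,u}(X-\bar X_k)\}$. The empirical covariance of $\sum_zA_z(u)I_{z,u}$ tends to $\Sigma_\gamma(u,v)+\operatorname{cov}(m_u,m_v)$. By uniform integrability, its covariance with $X$ tends to $\operatorname{cov}(m_u,X)$.

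**Step 2: linear processes.** For any simple random sample with centered indicators $\xi_i$,
$$E\exp\Big(\sum_i\xi_if_i\Big)\le\exp\Big(\sum_if_i^2/4\Big). \tag{A.2}$$
To see this, separate the positive and negative parts of $f$ by Cauchy–Schwarz, then use negative association and Hoeffding's lemma.

Both $E_n(I_{z,u}-I_{z,v})^2$ and $E_n(e_{z,u}-e_{z,v})^2$ are at most $|\lfloor nu\rfloor-\lfloor nv\rfloor|/n$. By (F7), the processes $\mathbb G_nI_{z,u}$ and $\mathbb G_ne_{z,u}$ are bounded in probability and asymptotically equicontinuous on $[0,1]$.

Assumption 1 implies $\max_i\|X_i\|^2=o(n)$. The finite-population central limit theorem (Li and Ding, 2017) therefore gives joint Gaussian limits for $\mathbb G_nX$ and the two weighted processes, with the covariances of Step 1.

**Step 3: post-stratification.** Let $N_{z,k}$ count the units of cell $k$ in arm $z$. Let $\hat p_{z,k}$ be the empirical distribution function of their ranks $U_i(z)$, and put $\tilde p_z=\sum_k\omega_k\hat p_{z,k}$. Then
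$$\tilde p_z(u)-\frac{\lfloor nu\rfloor}n=\frac1{n_z}\sum_{i:Z_i=z}e_{z,u,i}+\sum_k\Big(\omega_k-\frac{N_{z,k}}{n_z}\Big)(\hat p_{z,k}-p_{z,k})(u).$$
With probability tending to one, $N_{z,k}\ge r_zN_k/2$ for all $z,k$. Given such counts, (A.2) and (F7) yield
$$E\|\hat p_{z,k}-p_{z,k}\|_\infty\le CN_k^{-1/2}. \tag{A.3}$$
Also $E|\omega_k-N_{z,k}/n_z|\le C\sqrt{N_k}/n$. There are $o(\sqrt n)$ cells, so the last sum in the decomposition is $o_p(n^{-1/2})$ uniformly in $u$.

**Step 4: inversion.** The largest jump of $\tilde p_z$ is $O_p(1/n)$. Equicontinuity thus gives, uniformly on $T'$,
$$\tilde p_z^{-1}(u)-u=-\{\tilde p_z(u)-u\}+o_p(n^{-1/2}).$$
We have $\tilde q_z=q_z\circ\tilde p_z^{-1}$. By telescoping, Assumption 2 extends to $|u-v|\le C/\sqrt n$ for every $C$. Hence, uniformly on a neighborhood of $T$,
$$\tilde q_z(u)-q_z(u)=-\kappa_z(u)\{\tilde p_z(u)-u\}+o_p(n^{-1/2}). \tag{A.4}$$
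It follows that
$$\sqrt n\{\tilde\tau(u)-\tau(u)\}=-\mathbb G_n\sum_zA_z(u)e_{z,u}+o_p(1).$$
The same argument with a single cell gives this expansion for $\hat\tau$, with $I$ in place of $e$.

Finally, $M=\|S_{xx}^{-1/2}\mathbb G_nX\|^2$. In the limit, the acceptance event has positive probability and a null boundary. Conditioning the joint limits on it, and using their symmetry, proves the theorem. All the $o_p$ and $O_p$ statements above also persist under ReM. ∎

### A.3 Proof of Proposition 1

Condition on $X=x$. Apart from a null set of levels $y$, a component $(s,t)$ of $\{\delta>y\}$ with $s\le u\le v<t$ exists exactly when $y<\min_{[u,v]}\delta$. It is then unique. Integrating over $y>0$ gives the first formula in (4), and the second is symmetric.

Every coupling satisfies
$$\gamma(U_1\le u,\,U_0>v\mid x)\ge\{p_1(u,x)-p_0(v,x)\}^+, \tag{A.5}$$
with equality for $\gamma_{\rm com}$. The same holds with the arms exchanged. Taking $u=v$ proves (3) and shows that both couplings lie in $\Gamma^\sharp$. For $u\le v$, (2) gives $\Sigma_\gamma\le\Sigma_{\rm com}$.

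Now let $\gamma\in\Gamma^\sharp$. For almost every $x$, we have $\gamma(U_1\le t<U_0\mid x)=\delta^+(t,x)$ at all rational $t\in T$, and hence at all $t\in T$ by continuity. For $t\in[u,v]$, this event contains $\{U_1\le u,U_0>v\}$. So the left side of (A.5) is at most $\min_{[u,v]}\delta^+$. Together with the symmetric bound, this gives $\Sigma_\gamma\ge\Sigma_{\rm exc}$.

Under rank similarity, all these crossing probabilities vanish on $T$. Otherwise, after possibly exchanging the arms, there are $u<v$ in $T$ with $P\{\min_{[u,v]}\delta(\cdot,X)>0\}>0$. Both $p_z$ are strictly increasing, so on this event
$$\min_{[u,v]}\delta(\cdot,X)>\{p_1(u,X)-p_0(v,X)\}^+.$$
Hence $\Sigma_{\rm exc}(u,v)<\Sigma_{\rm com}(u,v)$. ∎

### A.4 Proof of Theorem 2

We treat both cases together by allowing $W=0$. The weak inequalities follow from Proposition 1 and (F1), applied conditionally on $W$.

Suppose rank similarity fails. By continuity, there are $\varepsilon>0$ and disjoint closed intervals $J_1,J_2\subset T$ of positive length with $\Sigma_{\rm com}-\Sigma_{\rm exc}\ge2\varepsilon$ on $J_1\times J_2$.

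We first build a nonnegative direction supported on each $J_j$. Let $J'$ and $J''$ be its left and right halves, and let $\mu_x$ be the measure with density $\min(g_1,g_0)(\cdot,x)$. Put
$$f_j=\mathbf 1\{U_1=U_0\}\big\{\mu_X(J'')\mathbf 1_{J'}(U_1)-\mu_X(J')\mathbf 1_{J''}(U_1)\big\}.$$
Under $\gamma_{\rm exc}$, we have $E(f_j\mid X)=0$ and $|f_j|\le1$. The function
$$h_j(u)=E_{\rm exc}(\psi_uf_j)=A(u)E\big[\mu_X(J'')\mu_X(J'\cap(0,u])-\mu_X(J')\mu_X(J''\cap(0,u])\big]$$
is continuous, nonnegative, zero outside $J_j$ and positive at its midpoint. By Cauchy–Schwarz, $\Sigma_{\rm exc}-h_j\otimes h_j$ is positive semidefinite.

Multiply the $h_j$ by a small positive constant so that $\|h_1\|_\infty\|h_2\|_\infty\le\varepsilon$ and
$$\Sigma'=\tfrac12(\Sigma_{\rm com}+\Sigma_{\rm exc})-h_1\otimes h_1-h_2\otimes h_2$$
is positive semidefinite. Let $G'$ be a continuous centered Gaussian process with covariance $\Sigma'$. Let $N_1,N_2$ be standard normal, with $G',N_1,N_2,W$ independent. Define
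$$G^-=G'+h_1N_1+h_2N_2,\qquad G^+=G'+(h_1+h_2)N_1 .$$
Both processes have variance $\sigma^2$, and their covariances lie entrywise between $\Sigma_{\rm exc}$ and $\Sigma_{\rm com}$. By (F1), it suffices to show that $P(G^++W\le b)>P(G^-+W\le b)$.

Let $\mathcal E$ be the event that $G'+W\le b$ wherever $h_1=h_2=0$. Put $t_j=\inf_{h_j>0}(b-G'-W)/h_j$. The difference of the two probabilities is
$$E\big[\mathbf 1_{\mathcal E}\{\Phi(t_1\wedge t_2)-\Phi(t_1)\Phi(t_2)\}\big].$$
The integrand is nonnegative. It is positive when $G'+W\le b$ on all of $T$, since then $0\le t_j<\infty$. This event has positive probability, because zero lies in the supports of $G'$ and $W$. ∎

### A.5 Proof of Theorem 3 and Corollary 1

Tail formulas of this kind are classical for one locally stationary process (Hüsler, 1990). Here the variance may vary and the bound must be uniform, so we argue by comparison.

**Lemma A1.** Fix $\ell\in(0,1]$. Consider the continuous centered Gaussian processes $G$ on $[0,\ell]$ with $\operatorname{var}G\le1$ and $E\{G(s)-G(t)\}^2\le|s-t|$. Uniformly over them,
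$$P(\sup G>c)\le\{\ell/2+o(1)\}\,c\,\phi(c).$$

*Proof.* Fix $\rho\in(3/4,1)$. On the set where the standard deviation is at least $\rho$, the standardized process has correlation at least $1-|s-t|/(2\rho^2)$. Compare it with the stationary process with correlation $\{1-|t|/(2\rho^2)\}^+$. By (F1) and (F4), this set contributes at most $\{\ell/(2\rho^2)+o(1)\}c\phi(c)$.

On the complementary set, comparison with Brownian motion through (F2) gives $E\sup G\le1$. By (F3), this set contributes at most $e^{-(c-1)^2/(2\rho^2)}=o(c\phi(c))$. Now let $\rho\uparrow1$. ∎

**Increments.** Put $\bar G_\gamma=G_\gamma/\sigma$ and $B_z=A_z/\sigma$. Since $E|p_z(v,X)-p_z(u,X)|=|v-u|$, formula (3) shows that $\sigma$ and $B_z$ are Lipschitz.

Let $J=(u,v]\subset T$ have length $h$. Assumption 1 gives $E\{p_z(v,X)-p_z(u,X)\}^2=O(h^2)$. Freezing the weights $B_z$ at $u$ changes the increment of $\bar G_\gamma$ by $O(h)$ in $L^2$. Therefore, uniformly in $u$ and $\gamma$,
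$$E\{\bar G_\gamma(v)-\bar G_\gamma(u)\}^2=\int_J(B_1^2+B_0^2)+2(B_1B_0)(u)\,\gamma(U_1\in J,U_0\in J)+O(h^{3/2}). \tag{A.6}$$
For bounded $d\ge0$, let $\nu_d$ be the measure on $T$ with density $B_1^2+B_0^2+2B_1B_0d$.

**Upper bounds.** Suppose a family of couplings satisfies, uniformly for short $J$,
$$\gamma(U_1\in J,U_0\in J)\le\int_Jd+O(h^2). \tag{A.7}$$
Fix $\varepsilon>0$. By (A.6), we can split $T$ into finitely many short intervals on which all increment variances are at most $\nu_d(J)+\varepsilon|J|$. Use this measure as a new time scale, and apply Lemma A1 to $\pm\bar G_\gamma$ on each interval. Letting $\varepsilon\to0$ gives
$$\limsup_{c\to\infty}\ \sup_\gamma\frac{R_c(\gamma)}{c\phi(c)}\le\nu_d(T), \tag{A.8}$$
where the supremum is over the family.

For a single $\gamma$, take $d\le1$ to be the density of $\gamma(U_1\in\cdot\,,|U_1-U_0|\le\eta)$. Then (A.7) holds for $h\le\eta$, and $\nu_d(T)\to\Lambda_\gamma$ as $\eta\to0$. This is the upper bound in (i).

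For all of $\Gamma$, take a Lipschitz function $f(x,t)$ with values in $[0,1]$. We have
$$\mathbf 1\{U_1\in J,U_0\in J\}\le f(X,u)\mathbf 1\{U_1\in J\}+\{1-f(X,u)\}\mathbf 1\{U_0\in J\}.$$
The expectation of the right side does not depend on $\gamma$. So (A.7) holds on $\Gamma$ with
$$d(t)=E\big[f(X,t)g_1(t,X)+\{1-f(X,t)\}g_0(t,X)\big].$$
Let $f$ approach $\mathbf 1\{g_1<g_0\}$ in $L^1(P_1+P_0)$. Then $d\to E\min(g_1,g_0)$ in $L^1(T)$, and $\nu_d(T)\to\Lambda_{\rm exc}$. This is the upper bound in (ii).

**Nondegeneracy.** Let $\gamma\in\Gamma^\sharp$ and $u<v$ in $T$. We claim that $|\operatorname{corr}\{\bar G_\gamma(u),\bar G_\gamma(v)\}|<1$. Otherwise, for one choice of sign,
$$D=\sum_zB_z(u)\mathbf 1\{U_z\le u\}\pm\sum_zB_z(v)\mathbf 1\{U_z\le v\}$$
is almost surely a function of $X$. Given $X$, the event $\{U_1>v,U_0>v\}$ has probability $1-\max_zp_z(v,X)>0$, and $D=0$ on it. Hence $D=0$ almost surely.

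This is impossible with the plus sign. With the minus sign, the event $U_1\in(u,v]$ forces $B_0(u)-B_0(v)=B_1(v)>0$. Likewise $B_1(u)>B_1(v)$. Then $D>0$ on $\{U_1\le u,U_0\le u\}$, which has probability $E\min_zp_z(u,X)>0$. This proves the claim.

**Lower bound.** Let $d$ be the density of $\gamma(U_1=U_0\in\cdot\,)$, so that $\nu_d(T)=\Lambda_\gamma$. Use $\nu_d$ as the time scale. Define a unit-variance process $\tilde G$ on $[0,2\Lambda_\gamma]$ by running first $\bar G_\gamma$ and then $-\bar G_\gamma$.

Fix $\varepsilon\in(0,1)$. Apply (A.6) to nearby points in the same half, noting that $\gamma(U_1\in J,U_0\in J)\ge\int_Jd$. Apply nondegeneracy and compactness to all other pairs. For some $\eta\in(0,1)$ this gives
$$1-\operatorname{corr}\{\tilde G(s),\tilde G(t)\}\ge\min\{(1-\varepsilon)|s-t|/2,\ \eta\}.$$
The stationary correlation $1-\eta+\eta e^{-(1-\varepsilon)|s-t|/(2\eta)}$ is therefore at least that of $\tilde G$. By (F1) and (F4),
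$$R_c(\gamma)\ge\{(1-\varepsilon)\Lambda_\gamma+o(1)\}c\phi(c).$$
This completes (i). Taking $\gamma=\gamma_{\rm exc}$ completes (ii).

**The constants.** Under $\gamma_{\rm com}$, we have $U_1=U_0$ exactly when $\delta(U_1,X)=0$. Since $\delta(\cdot,x)$ is absolutely continuous, $g_1=g_0$ almost everywhere on its zero set. The diagonal thus has conditional density $\min(g_1,g_0)\mathbf 1\{\delta=0\}$, which proves (5).

By positivity of the densities and continuity of $\delta(\cdot,x)$, the right side of (5) vanishes exactly under rank similarity. It is at most $\Lambda_{\rm com}$, because $2A_1A_0\le A_1^2+A_0^2$ and $Eg_z(u,X)=1$ almost everywhere. Corollary 1 follows, since $R_{c_\alpha(\gamma)}(\gamma)=\alpha$ and $c_\alpha(\gamma)\to\infty$. ∎

### A.6 Proof of Theorem 4

Telescoping Assumption 2 and using (A.4) shows that $\hat\kappa_z\to\kappa_z$ uniformly in probability on $T$. Put $\hat v_z(u)=F_z(\tilde q_z(u))$. Then $Y_i(z)\le\tilde q_z(u)$ exactly when $U_i(z)\le\hat v_z(u)$. Since $\kappa_z$ is bounded below, (A.4) also gives $\sup_T|\hat v_z(u)-u|\to_p0$. By (A.3),
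$$\sum_k\omega_k\|\hat p_{z,k}-p_{z,k}\|_\infty\to_p0. \tag{A.9}$$
These facts and Step 1 of Section A.2 give $\hat\sigma\to\sigma$. The convergence is uniform because $\sum_k\omega_k|p_{z,k}(u)-p_{z,k}(v)|\le|u-v|+1/n$.

To study $\hat c$, it suffices to consider deterministic sequences of assignments along which all these errors, and $\|\hat w-w\|_\infty$, tend to zero. We may view each $\hat\gamma_k$ as a coupling of $\hat p_{1,k}$ and $\hat p_{0,k}$.

Take any sequence $\hat\gamma\in\hat\Gamma$. By (1) and (A.9), the induced laws of $(\bar X_k,U_1,U_0)$ are tight, and every limit point $\gamma'$ lies in $\Gamma$. Pass to a subsequence with limit $\gamma'$. The mean of $\hat\psi_u\hat\psi_v$ tends to $E_{\gamma'}\psi_u\psi_v$, because the $U_z$ have no atoms in the limit. The weighted average of the products of cell means tends to $Em_um_v$ by Step 1. So the covariance of $\hat G_{\hat\gamma}$ tends to $\Sigma_{\gamma'}$.

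We can also write $\hat G_{\hat\gamma}(u)=\sum_z\hat A_z(u)\zeta_z(\hat v_z(u))$, where $\zeta_z$ is Gaussian and
$$E\{\zeta_z(s)-\zeta_z(t)\}^2\le|\tilde p_z(s)-\tilde p_z(t)|.$$
By (F7), $\hat G_{\hat\gamma}\Rightarrow G_{\gamma'}$. The corresponding quantile therefore tends to $c_\alpha(\gamma')\le c_\alpha^*$. Choosing nearly maximizing $\hat\gamma$ proves $\hat c\le c_\alpha^*+o_p(1)$.

For coverage, pass to a subsequence on which the true populations have a limiting coupling $\gamma$. In each cell, take a copula of the true joint law of the two ranks and apply it to $\hat p_{1,k}$ and $\hat p_{0,k}$. This defines a member of $\hat\Gamma$. Copulas are 1-Lipschitz in each argument, so by (A.9) its covariance tends to $\Sigma_\gamma$. Hence $\hat c\ge c_\alpha(\gamma)-o_p(1)$. Theorem 1 now gives coverage at least $1-\alpha-o(1)$. ∎

### A.7 Proof of Theorem 5

**Lemma A2.** For each $\gamma\in\Gamma$ there are sets $\mathcal A_n$ of populations of size $n$ with two properties. Every sequence chosen from the $\mathcal A_n$ is admissible with limit $\theta$. A population sampled from $\gamma$ lies in $\mathcal A_n$ with probability tending to one.

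*Proof.* We check that each convergence in Assumptions 1–3 holds in probability. Since $\max_i|U_i(z)-V_i(z)|\to_p0$, Assumption 1 follows from the law of large numbers. Assumption 2 follows from the asymptotic equicontinuity of the uniform quantile process.

For Assumption 3, condition on the covariates. Then $p_{z,k}(u)$ differs from the cell average of $p_z(u,X_i)$ by an error whose weighted $L^1$ norm is $o_p(1)$. Jensen's inequality gives
$$\sum_k\omega_kp_{z,k}(u)^2\le Ep_z(u,X)^2+o_p(1).$$
For the reverse bound, expand the nonnegative left side of (A.1) with $f$ close to $p_z(u,\cdot)$. Monotonicity in $u$ makes the convergence uniform.

Let $\mathcal A_n$ be the set on which all these discrepancies are at most $\varepsilon_n$, where $\varepsilon_n\to0$ slowly enough. ∎

The rest of the proof adapts the Hájek–Le Cam argument (van der Vaart, 1998, Chapters 6–8) to a random target. The perturbation is chosen so that uncertainty about the marginals and uncertainty about the missing outcomes add up to exactly the design covariance.

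**Step 1: reduction.** Fix $\gamma\in\Gamma$, $\varepsilon\in(0,1)$ and $u_1,\dots,u_J\in T$. Let $\gamma_\perp$ be the conditionally independent coupling, and put $\gamma_\varepsilon=(1-\varepsilon)\gamma+\varepsilon\gamma_\perp$. Let $\mathbb P_0$ be the law of the experiment on a population sampled from $\gamma_\varepsilon$. Let $O_n$ be the observed data, which determine the $V_i(Z_i)$.

Define $f=f^1+f^0\in\mathbb R^J$ by
$$f^z_j=-\frac{\kappa_z(u_j)}{r_z}\big[\mathbf 1\{V(z)\le u_j\}-p_z(u_j,X)\big].$$
Then $\Sigma:=r_1r_0Eff^\top$ is the restriction of $\Sigma_{\gamma_\varepsilon}$ to the grid. Put $\Delta_n=n^{-1/2}\sum_i\xi_if_i$.

By the Bahadur representation, $\sqrt n\{\tau-(Q_1-Q_0)\}$ on the grid equals $n^{-1/2}\sum_i(r_1f_i^1-r_0f_i^0)$, plus a function of the covariates, plus $o_p(1)$. Moreover,
$$\xi_if_i+r_1f_i^1-r_0f_i^0=Z_if_i^1-(1-Z_i)f_i^0$$
is observed. Hence, on the grid,
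$$\sqrt n\,(\text{center of the band}-\tau)=\Delta_n+D_n+o_p(1) \tag{A.10}$$
for some function $D_n$ of $O_n$.

**Step 2: perturbation.** Put
$$k_z=(z-r_1)E_{\gamma_\varepsilon}\{f\mid X,V(z)\},\qquad \mathcal I=\sum_zr_zEk_zk_z^\top,\qquad S_n=n^{-1/2}\sum_ik_{Z_i}(X_i,V_i(Z_i)).$$
The $k_z$ are bounded, and $E(k_z\mid X)=0$. For $h\in\mathbb R^J$ and large $n$, let $\mathbb P_h$ be the law of the experiment with units drawn independently from
$$(1-\varepsilon)\gamma+\{\varepsilon+h^\top(k_1+k_0)/\sqrt n\}\gamma_\perp .$$
This measure has density $1+h^\top s/\sqrt n$ with respect to $\gamma_\varepsilon$, where $s=(k_1+k_0)\,d\gamma_\perp/d\gamma_\varepsilon$ is bounded. Computing its marginals gives $E\{s\mid X,V(z)\}=k_z$.

In particular, $\mathbb P_h$ is contiguous to $\mathbb P_0$. So Lemma A2, the width bound and (A.10) all persist under $\mathbb P_h$. Honesty implies that the infimum of the coverage over $\mathcal A_n$ has lower limit at least $1-\alpha$. Therefore, with $B=\prod_j[-w(u_j),w(u_j)]$ and any $\eta>0$,
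$$\liminf_n\mathbb P_h\{\Delta_n+D_n\in(c+\eta)B\}\ge1-\alpha. \tag{A.11}$$

**Step 3: two Gaussian limits.** Given the covariates and $Z$, the units are independent. Together with (6), this gives
$$n^{-1}\sum_{i:Z_i=z}\chi(X_i,V_i(z))\to_pr_zE\chi$$
for every bounded measurable $\chi$. It follows that $S_n\Rightarrow N(0,\mathcal I)$ under $\mathbb P_0$. The likelihood ratio of $O_n$ is
$$\prod_i(1+h^\top k_{Z_i}/\sqrt n)=\exp\{h^\top S_n-h^\top\mathcal Ih/2+o_p(1)\},$$
and its second moment is bounded. By Le Cam's third lemma, $S_n\Rightarrow N(\mathcal Ih,\mathcal I)$ under $\mathbb P_h$.

Given $O_n$, the missing variables are independent. Under $\mathbb P_h$, their conditional densities relative to $\mathbb P_0$ are $1+h^\top(s-k_{Z_i})/\sqrt n+O(1/n)$. The conditional mean of $\Delta_n-S_n$ therefore tends in probability to
$$\sum_zr_zE\big[\{(z-r_1)f-k_z\}s^\top\big]h=-\mathcal Ih,$$
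where we used $\sum_zr_z(z-r_1)=0$. The conditional covariance tends to $\Sigma-\mathcal I$.

By Lindeberg's theorem, the conditional law of $\Delta_n-S_n$ tends in probability to $N(-\mathcal Ih,\Sigma-\mathcal I)$ in the Prokhorov metric. This metric controls all translates of a box at once. Put
$$\Psi(x)=P\{N(x,\Sigma-\mathcal I)\in(c+2\eta)B\}.$$
For every $h$ and every $t>0$, (A.11) now gives
$$1-\alpha\le\liminf_n\mathbb E_0\big[\Psi(S_n+D_n-\mathcal Ih)\,e^{h^\top S_n-h^\top\mathcal Ih/2}\,\mathbf 1\{\|S_n\|\le t\}\big]+P\{\|N(\mathcal Ih,\mathcal I)\|\ge t\}.$$

**Step 4: averaging.** Integrate over $h\sim N(0,\lambda I_J)$ and apply Fatou's lemma. Let $\mathcal M(S)$ be the prior mean of $e^{h^\top S-h^\top\mathcal Ih/2}$. Tilting the prior by this factor gives a Gaussian law with covariance $(\mathcal I+I_J/\lambda)^{-1}$. By (F5), the inner integral over $h$ is at most
$$\mathcal M(S_n)\,\mathbf 1\{\|S_n\|\le t\}\,P\{N(0,\Sigma^\lambda)\in(c+2\eta)B\},$$
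where $\Sigma^\lambda=\Sigma-\mathcal I+\mathcal I(\mathcal I+I_J/\lambda)^{-1}\mathcal I$.

The function $\mathcal M$ is continuous and has mean one under $N(0,\mathcal I)$. Hence $\limsup_n\mathbb E_0[\mathcal M(S_n)\mathbf 1\{\|S_n\|\le t\}]\le1$. Letting $t\to\infty$ gives
$$P\{N(0,\Sigma^\lambda)\in(c+2\eta)B\}\ge1-\alpha .$$
Now let $\lambda\to\infty$, so that $\Sigma^\lambda\to\Sigma$, and then let $\varepsilon\to0$ and $\eta\to0$. The boxes are closed, so the inequality survives these limits. Finally, let the grid increase to a dense set. We obtain $P(\sup_T|G_\gamma|/w\le c)\ge1-\alpha$. Since $\gamma$ was arbitrary, $c\ge c_\alpha^*$. ∎

### A.8 Proof of Proposition 2

The choice of $\beta$ matches a normal tail mean to a normal quantile, as in Li and Wang (2023). See Fogarty (2026) for related Gaussian comparisons in design-based inference.

For validity it suffices to treat finite index sets. Fix $G\in\mathcal G$, and let $f(z)$ be the $\Phi(z)$-quantile of $\max G$. The maximum is a convex function of a standard Gaussian vector, so $f$ is convex by (F6). For standard normal $N$, we have $E(N\mid N>z_\beta)=z_{\alpha/2}$. Jensen's inequality gives, for every $t$,
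$$f(z_{\alpha/2})\le E\{f(N)\mid N>z_\beta\}\le t+\beta^{-1}E(\max G-t)^+ .$$
Bound the last expectation by the sum over blocks. On each block, adjoin a coordinate equal to zero and apply (F2), shifting the other coordinates by $-t$. This gives $f(z_{\alpha/2})\le\bar c$. Symmetry and a union bound prove the first claim.

For sharpness, fix $\varepsilon>0$ and use the intervals and time scales from the upper bound in Theorem 3(ii). They can be chosen with time lengths at most one and total length $\ell\le\Lambda_{\rm exc}+\varepsilon$. On each, let $H_j$ be stationary with unit variance and correlation $(1-|t|/2)^+$. These processes satisfy the required domination.

Integrating (F4) gives $\sum_jE(\sup H_j-t)^+\sim\ell\phi(t)/2$. Mills' ratio gives $\beta\sim e\alpha/2$. Let $c\to\infty$ solve $(\ell+\varepsilon)c\phi(c)=\alpha$, and take $t=c-1/c$. Then, for small $\alpha$,
$$\bar c\le c-\frac1c+\frac{\{1+o(1)\}\ell}{(\ell+\varepsilon)c}\le c .$$
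By Theorem 3(ii), $\liminf_{\alpha\to0}\alpha^{-1}\sup_\gamma R_{\bar c}(\gamma)\ge\Lambda_{\rm exc}/(\Lambda_{\rm exc}+2\varepsilon)$. Letting $\varepsilon$ decrease slowly with $\alpha$ completes the proof. ∎
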